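# On the Sample Complexity of Set Membership Estimation for Linear Systems with Non-Stochastic Disturbances Bounded by Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu and Li bounded the diameter of the membership set of a linear system when the disturbances are i.i.d. on a convex set and visit its boundary with known probability. This paper removes both conditions for controllable systems under randomly perturbed policies. The plain membership set can then fail to shrink, so we prune it using the recorded perturbations. For every disturbance sequence, with high probability, the pruned set contains the true parameter and its diameter is bounded by an explicit function of the distances from that sequence to the boundary. If boundary slices of thickness $s$ are visited with frequency $s^p$, the rate is $\tilde O(T^{-1/\min\{p,2\}})$, whereas the earlier rate was $\tilde O(T^{-1/p})$ and held only for i.i.d. disturbances. A second construction allows arbitrary policies and takes logarithmically many Newton-type steps. A lower bound in terms of the same function holds around every sequence.

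## I. Introduction

Robust adaptive control needs a small set that contains the unknown parameters of $x_{t+1}=A^*x_t+B^*u_t+w_t$. When $w_t$ lies in a known set $\mathbb W$, **set membership estimation (SME)** keeps the parameters whose residuals all lie in $\mathbb W$. For i.i.d. disturbances on a cube, its diameter can decay as $\tilde O(1/T)$ [2], which is optimal and faster than least squares [3]. Xu and Li [1] extended this analysis to convex $\mathbb W$. Their main theorem gives the rate $\tilde O(T^{-1/p})$ when suitable boundary slices of thickness $s$ have probability of order $s^p$.

SME is attractive largely because it needs no statistical model of $w_t$, yet these rates depend on one. A periodic load or a slow drift is not covered. Non-stochastic disturbances, better bounds for $\ell_2$ balls, and fundamental limits are all listed as open directions in [1].

**Contributions.** We assign to each disturbance sequence a *resolution* $\rho_w$ (Definition 1) and show that it governs the size of uncertainty sets.

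- Under linear feedback, a convex subset of the membership set has diameter of order $\rho_w(N)$, where $N=\tilde O(kn_xn_z)$ and $k$ is the controllability index (Theorem 1).
- Under arbitrary policies, an efficient algorithm achieves the same dependence on $T$, with larger constants (Theorem 2).
- Around any sequence, no estimator with failure probability $\varepsilon$ can beat the order $\rho_w(\log\frac1{8\varepsilon})$ (Theorem 3).

Up to logarithms, the resulting rates are as follows.

| Disturbances | Xu and Li [1] | This paper |
|---|---|---|
| i.i.d., slices have probability $s^p$ | $T^{-1/p}$ | $T^{-1/\min\{p,2\}}$ |
| i.i.d., boundary balls have probability $s^p$, $p>n_x-1$ | $T^{-1/p}$ | $T^{-1/\min\{p-n_x+1,2\}}$ |
| i.i.d., uniform on an $\ell_2$ ball | $T^{-2/(n_x+1)}$ | $T^{-1}$ |
| any sequence with slice frequencies $s^p$ | none | $T^{-1/\min\{p,2\}}$ |
| any sequence | none | $T^{-1/2}$ |

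Our bounds concern a pruned set, which contains the true parameter with high probability rather than surely. They also require controllability. Remark 1 shows that these changes are unavoidable.

**Related works.** Convergence rates of SME go back to [4], [5]. Recent extensions treat bilinear systems [6], analytic systems [7] and bandits [8], all with random disturbances. Using input randomization against arbitrary noise is an established idea [9], [10]. It gives $T^{-1/2}$ rates for linear systems [11], [12], so the last row of the table is not new in itself. Robust regression under oblivious noise exploits noise values near zero [13]. Our contribution is to exploit the values near $\partial\mathbb W$, for each individual sequence.

Our first estimator borrows sign flipping from [10], [14] and bounded pairwise comparisons from $\rho$-estimation [15]. The second is an instrumental-variable relative of the analytic center estimator [16], with an update modeled on the ellipsoid method. The exponent $1/\min\{p,2\}$ is classical for i.i.d. location models [17].

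**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbb B$ for the Euclidean unit ball. Diameters are measured in $\|\cdot\|_F$.

**Mathematical preliminaries.** A $\nu$-self-concordant barrier for a convex body $\mathcal K$ is a $C^3$ convex function $\phi$ on its interior that diverges at the boundary and satisfies (B1) below. At an interior point $y$, write $H=\nabla^2\phi(y)$ and $\|u\|_H^2=u^\top Hu$. Then $\nu\ge1$, $H\succ0$, and the following hold [18, Sections 4.1–4.2].

- **(B1)** $-2\|u\|_HH\preceq \nabla^3\phi(y)[u]\preceq2\|u\|_HH$, and $\nabla\phi(y)^\top H^{-1}\nabla\phi(y)\le\nu$.
- **(B2)** If $\|u\|_H<1$, then $y+u$ is interior to $\mathcal K$.
- **(B3)** For $y'\in\mathcal K$, $\nabla\phi(y)^\top(y'-y)\le\nu$. If this quantity is nonnegative, then $\|y'-y\|_H\le\nu+2\sqrt\nu\le3\nu$.

These properties are preserved by invertible linear maps. Polytopes and ellipsoids have explicit logarithmic barriers, and every convex body in $\mathbb R^n$ has a barrier with $\nu=n$ [19].

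## II. Problem Formulation

Let $z_t=(x_t^\top,u_t^\top)^\top\in\mathbb R^{n_z}$ with $n_z=n_x+n_u$, and let $\theta^*=(A^*,B^*)$. We observe one trajectory of

$$x_{t+1}=\theta^*z_t+w_t,\qquad 0\le t<T.$$

The residual of a parameter $\theta$ is $\hat w_t(\theta)=x_{t+1}-\theta z_t$, and the membership set is

$$\Theta_T=\{\theta:\hat w_t(\theta)\in\mathbb W\text{ for all }t<T\}.$$

**Standing assumptions.** Fix an integer $1\le k<T$ and a filtration $\{\mathcal F_t\}$, with $\mathcal F_t=\mathcal F_0$ for $t<0$. The state $x_0$ is $\mathcal F_0$-measurable.

**Assumption 1 (Arbitrary disturbances).** The known set $\mathbb W$ is convex and compact, with $r_w\mathbb B\subseteq\mathbb W\subseteq R_w\mathbb B$ and $r_w>0$. Each $w_t\in\mathbb W$ is $\mathcal F_{t-k}$-measurable.

**Assumption 2 (Perturbed inputs).** The input is $u_t=\pi_t+\eta_t$, where $\pi_t$ is $\mathcal F_t$-measurable and the recorded perturbation $\eta_t$ is $\mathcal F_{t+1}$-measurable. Almost surely, $\|z_t\|\le b_z$ and $\|\eta_t\|\le b_\eta$ for known $b_z,b_\eta$. The matrix $(B^*,A^*B^*,\dots,(A^*)^{k-1}B^*)$ has rank $n_x$.

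Assumption 1 covers every deterministic sequence and every random sequence independent of the perturbations. It also covers an adversary who sees the state with delay $k$.

For a gain $K$ and a parameter $\theta=(A,B)$, define

$$E=\begin{pmatrix}I\\K\end{pmatrix},\qquad M_0=\begin{pmatrix}0\\I\end{pmatrix},\qquad M_i(\theta)=E(A+BK)^{i-1}B\quad(i\ge1),$$

and let $M(\theta)=(M_0,\dots,M_k(\theta))$. By controllability, $M(\theta^*)$ has full row rank. We denote its smallest singular value by $c_K>0$. Unrolling the dynamics for $k$ steps gives

$$z_t=\bar z_t+\sum_{i=0}^kM_i(\theta^*)(u_{t-i}-Kx_{t-i}),\qquad t\ge k,\tag{1}$$

where $\bar z_t$ is a linear function of $x_{t-k},w_{t-k},\dots,w_{t-1}$ and hence is $\mathcal F_{t-k}$-measurable. We write $\bar\eta_t$ for the vector that stacks $\eta_t,\dots,\eta_{t-k}$.

**Example 1 (The plain membership set need not shrink).** Take the scalar system with $\theta^*=(0,1)$, $x_0=0$ and $\mathbb W=[-1,1]$. Let $u_t=\eta_t=\pm\frac14$ with independent fair signs. Suppose $|w_t-w_{t-1}|\le\frac14$, so that $|w_t-x_t|\le\frac12$ for $t\ge1$. For $a\in[0,1]$, the residual of $(a,1)$ equals $w_0$ at time $0$, and afterwards satisfies

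$$|w_t-ax_t|\le(1-a)|w_t|+a|w_t-x_t|\le1.$$

Hence $\operatorname{diam}(\Theta_T)\ge1$ for all $T$. This includes $w_t=\cos(\pi t/16)$, which hits both endpoints of $\mathbb W$ in every period.

**Remark 1.** In Example 1, each $(a,1)$ produces the observed data with positive probability when its own residuals are used as a deterministic disturbance. So a set that always contains the truth cannot shrink. If $w_t$ could depend on $x_t$, these systems could even produce the same law of the data, so some delay is needed. Finally, without controllability, $x_0=0$ and $w_t\equiv0$ confine the state to a proper subspace, and $A^*$ is not identifiable.

**A replacement for the boundary-visiting assumptions.** Fix a tolerance $\tau\in(0,1]$ and let $\mathbb W_\tau=(1+\tau)\mathbb W$. A small tolerance costs only a factor $\log(1/\tau)$ below, so $\tau$ may be any negative power of $T$.

**Definition 1 (Resolution).** For $y$ interior to $\mathbb W_\tau$ and a unit vector $h$, define the slack and the local norm

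$$s_h(y)=h^\top y-\min_{y'\in\mathbb W_\tau}h^\top y',\qquad |v|_y=\max_{\|h\|=1}\frac{|h^\top v|}{s_h(y)}.$$

For a sequence $w=(w_0,\dots,w_{T-1})$, let

$$I_w(v)=\sum_{t=0}^{T-1}\min\{1,|v|_{w_t}^2\},\qquad \rho_w(N)=\sup\{\|v\|:I_w(v)\le N\}.$$

We have $|v|_y\le1$ exactly when $y\pm v\in\mathbb W_\tau$, so $|\cdot|_y$ is the norm of the Macbeath region at $y$. A disturbance contributes $1$ to $I_w(v)$ if a shift by $v$ or $-v$ expels it from $\mathbb W_\tau$. Deeper disturbances contribute according to an inverse-square law.

As in [1], the *$s$-slice* with unit normal $h$ is $\{y\in\mathbb W:h^\top y\le s+\min_{y'\in\mathbb W}h^\top y'\}$. We also fix a finite $(r_w/4)$-net of $\partial\mathbb W$. A *patch* is the part of $\partial\mathbb W$ within distance $r_w/4$ of a net point.

**Lemma 1.** Let $N<J\le T$ and $s\ge0$.

1. Every sequence satisfies $\rho_w(N)\le2R_w\sqrt{N/T}$.
2. Suppose the $s$-slices with normals $h_1,\dots,h_\chi$ each contain at least $J$ terms of $w$, and $\xi=\min_{\|x\|=1}\max_i|h_i^\top x|>0$. Then $\rho_w(N)\le\xi^{-1}(s+\tau R_w)\sqrt{N/J}$.
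3. Suppose each patch has at least $J$ terms of $w$ within distance $s$. Then $\rho_w(N)\le(2R_w/r_w)(s+\tau R_w)\sqrt{N/J}$.

## III. Convergence Rate under Linear Feedback

**Assumption 3 (Linear feedback and symmetric perturbations).** We have $\pi_t=Kx_t$ for a known $K$. Each $\eta_t$ is independent of $\mathcal F_t$, and its entries are i.i.d. from a fixed symmetric law on $[-2\sigma,2\sigma]$ with variance $\sigma^2>0$. A known $D$ bounds $b_z$, $b_\eta$, $1+\|K\|$, $k+1$ and $1/r_w$, and

$$\theta^*\in\mathcal P:=\{\theta=(A,B):\|\theta\|_F\le D,\ \|(A+BK)^i\|\le D\text{ for }i\le k\}.$$

Random signs and uniform perturbations of any amplitude qualify.

We test each candidate $\theta'$ against competitors $\theta$. If $\theta'$ is true, then (1) shows that reversing the sign of $\bar\eta_t$ would move $\hat w_t(\theta)$ by $2v_t$, where

$$v_t(\theta',\theta)=(\theta-\theta')M(\theta')\bar\eta_t.$$

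Both signs are equally likely. We therefore reject $\theta'$ if the realized signs consistently keep some competitor's residuals away from the boundary.

For $y$ interior to $\mathbb W_\tau$, let $a(y,v)=\max_{\|h\|=1}(-h^\top v)/s_h(y)$. For $v\neq0$, this is the reciprocal of the largest $\ell$ with $y+\ell v\in\mathbb W_\tau$. With $\bar a=\min\{a(y,v),\frac23\}$ and $b=a(y,-v)$, put

$$f(y,v)=\Big(1+\frac{\bar a}{4(1-\bar a)}\Big)\Big(1-\frac{b}{4(1+b)}\Big).$$

Set $f(y,v)=0$ for all other $y$. The test statistic is

$$Z(\theta',\theta)=\sum_{t=k}^{T-1}\log f\big(\hat w_t(\theta),v_t(\theta',\theta)\big).$$

Let $\iota=\tau^2/(3TD^{13})$, and let $\mathcal G$ be a maximal $\iota$-separated subset of $\mathcal P$ in $\|\cdot\|_F$. For $\varepsilon\in(0,1)$, define

$$L_1=n_xn_z\log\frac{3D}{\iota}+\log\frac{2(k+1)}{\varepsilon},$$

$$\hat\Theta_T=\operatorname{conv}\{\theta'\in\Theta_T\cap\mathcal P:Z(\theta',\theta)\le(k+1)L_1\text{ for all }\theta\in\mathcal G\}.$$

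**Theorem 1.** Let Assumptions 1, 2 and 3 hold, and let $N_1=11000(k+1)L_1$. With probability at least $1-\varepsilon$, we have $\theta^*\in\hat\Theta_T\subseteq\Theta_T$ and, provided $\rho_w(N_1)\le\sigma c_K/(4D^3)$,

$$\operatorname{diam}(\hat\Theta_T)\le\frac{8\,\rho_w(N_1)}{\sigma c_K}+\frac\tau T.\tag{2}$$

The proof is in Appendix B. By Lemma 1(1), the proviso holds for all sequences once $T/N_1$ exceeds a system-dependent constant.

**On the number of boundary visits.** By Lemma 1(2), the diameter is of order $s/(\xi\sigma c_K)$ once each $s$-slice has been visited more than $N_1$ times, at any times and in any order. The block length in [1, Theorem 2] leads to an expected count of order $n_xn_z(n_z+\log T)$. Our count is $\tilde O(kn_xn_z)$, and one can always take $k\le n_x$. Moreover, the normals need only span $\mathbb R^{n_x}$, whereas [1] requires their half-spaces to bound a compact set.

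The factor $1/(\sigma c_K)$ can exceed the corresponding small-ball factor in [1], because the disturbances need not excite the state. Nothing is lost in diameter, however: since $\hat\Theta_T\subseteq\Theta_T$, the bounds of [1] also apply whenever their hypotheses hold.

**On convergence rates.** The theorem improves the exponents even for i.i.d. disturbances.

**Corollary 1.** Fix the system and $\mathbb W$, and let the $w_t$ be i.i.d. and independent of the perturbations. Suppose that, for some $c>0$ and all small $s$, one of the following holds.

1. Finitely many $s$-slices, with fixed normals spanning $\mathbb R^{n_x}$, each have probability at least $cs^p$, where $p>0$. Put $\kappa=\min\{p,2\}$.
2. Every open $s$-ball centered on $\partial\mathbb W$ has probability at least $cs^p$, where $p>n_x-1$. Put $\kappa=\min\{p-n_x+1,2\}$.

In Theorem 1, take $\varepsilon=1/T$ and $\tau=T^{-a}$ with a fixed $a\ge1/\kappa$. Then, with probability $1-O(1/T)$,

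$$\operatorname{diam}(\hat\Theta_T)=O\big((\log T/T)^{1/\kappa}\big).$$

The two cases correspond to Assumptions 4 and 3 of [1]. The uniform law on any convex body satisfies case 2 with $p=n_x$, so $\kappa=1$.

**Convergence rates for Example 1.** Take $\varepsilon=1/T$ and $\tau=T^{-2}$, and apply Lemma 1(2) to the first $\lceil2N_1\rceil$ terms. The ramp $w_t=2t/T-1$ gives $\operatorname{diam}(\hat\Theta_T)=O(\log T/T)$. The wave $w_t=\cos(\pi t/T)$ gives $O((\log T/T)^2)$. For both sequences, $\operatorname{diam}(\Theta_T)\ge1$ when $T\ge13$.

## IV. Convergence Rate with a Relaxed Assumption

The preceding estimator requires linear feedback and an exponentially large net. This section removes both requirements.

### A. Arbitrary Policies and an Efficient Algorithm

**Assumption 4 (Centered perturbations).** We have $\mathbb E[\eta_t\mid\mathcal F_t]=0$ and $\mathbb E[\eta_t\eta_t^\top\mid\mathcal F_t]\succeq\sigma^2I$ with $\sigma>0$. A bound $R\ge\|\theta^*\|_F$ is known.

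The policy may now be nonlinear, discontinuous or adaptive. Write $n=n_x$, and let $\Phi$ be a $\nu$-self-concordant barrier for $\mathbb W_\tau$. For an invertible matrix $S$ and $y\in\mathbb R^n$, define

$$y^+=\arg\min_{y'}\Big\{\Phi(S^{-1}y')+\tfrac12\|y'-y\|^2\Big\},\qquad g_S(y)=y-y^+,\qquad P_S(y)=H(I+H)^{-1},$$

where $H$ is the Hessian of $\Phi\circ S^{-1}$ at $y^+$. Thus $g_S$ and $P_S$ are the gradient and Hessian of a Moreau envelope.

Normalize the data by $\tilde z_t=z_t/b_z$ and $\zeta_t=\bar\eta_t/(b_\eta\sqrt{k+1})$. For a parameter $\alpha\in(0,\frac12]$, set

$$\bar m=\Big\lceil3n\log\Big(2+\frac{33n\nu\sqrt T\,b_zR}{\alpha\tau r_w}\Big)\Big\rceil,\qquad L_2=\bar mn\log(17n)+\log\frac{8(k+1)}\varepsilon,\qquad N_0=\frac{2\nu(k+1)L_2}{\alpha^4}.$$

**Algorithm 1.** Start from $\theta=0$ and $S=S_0:=\frac{\alpha}{b_zR}I$. Repeat the following at most $\bar m$ times, with all sums over $k\le t<T$.

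1. Compute $g_t=g_S(S\hat w_t(\theta))$, $P_t=P_S(S\hat w_t(\theta))$ and $V=\sum\operatorname{tr}P_t$. Stop if $V<N_0$.
2. For $G\in\mathbb R^{n\times n_z}$, define
$$F=\frac{\sum g_t\zeta_t^\top}{3\alpha V},\qquad\mathcal A(G)=\frac{\sum P_tG\tilde z_t\zeta_t^\top}{3\alpha V},\qquad Q(G)=\|G\|_F^2+\|\mathcal A(G)\|_F^2.$$
Let $e_\circ$ be a top unit eigenvector of $\sum P_t$. Round $8ne_\circ$ to a nearest integer vector and normalize it to obtain $e$. Stop unless $16n\|e^\top G\|^2\le Q(G)$ for all $G$.
3. Let $\hat G$ minimize $\|G\|_F^2+\|F-\mathcal A(G)\|_F^2$. Update, in this order,
$$\theta\leftarrow\theta+b_z^{-1}S^{-1}ee^\top\hat G,\qquad S\leftarrow\frac{(I+ee^\top)S}{\sqrt{1+1/(2n)}}.$$

Return $\tilde\Theta_T=\Theta_T\cap\{\theta':b_z\|S(\theta'-\theta)\|_F\le\alpha\}$.

Each round solves at most $T$ strongly convex problems in $\mathbb R^n$. The remaining work consists of eigenvalue and least-squares computations of dimension at most $nn_z$. We treat these computations as exact.

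### B. Convergence Rate Analysis under Assumption 4

Take $K=0$ in the definition of $M$, and set

$$\beta=\frac{b_zb_\eta}{\sigma^2},\qquad\mu=\frac{c_0^2}{(k+1)^{3/2}(1+\beta)^{2k+1}\|M(\theta^*)\|}.$$

**Theorem 2.** Let Assumptions 1, 2 and 4 hold. With probability at least $1-\varepsilon$, we have $\theta^*\in\tilde\Theta_T\subseteq\Theta_T$ and, if $\alpha\le\mu/(640n^2)$,

$$\operatorname{diam}(\tilde\Theta_T)\le\frac{2\alpha}{b_z}\,\rho_w(11\nu N_0).\tag{3}$$

The proof is in Appendix C.

**Comparison of Theorems 1 and 2.** For a fixed system and fixed $\alpha$, we have $N_0=O(\log\frac{T}{\tau\varepsilon})$. Hence all the rates in Section III also hold for $\tilde\Theta_T$. The constants are much larger, being polynomial in $n$, $\nu$ and $1/\mu$. Choosing $\alpha$ too large can forfeit (3), but it does not affect the guarantee that $\theta^*\in\tilde\Theta_T$.

## V. Fundamental Limits

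An estimator could have one particular sequence built in, so a lower bound must concern a neighborhood. Let $\mathcal N_J(w)$ consist of the sequences $w'$ in $\mathbb W$ such that, at all but at most $J$ times $t$,

$$\tfrac14s_h(w_t)\le s_h(w_t')\le4s_h(w_t)\quad\text{for all unit }h.$$

**Theorem 3.** Fix a deterministic sequence $w$ in $\mathbb W$, a parameter $\theta^*$, an initial state and $\varepsilon\in(0,\frac18)$. Let $J=\log\frac1{8\varepsilon}$. Fix any randomized rule that chooses $(u_t,\eta_t)$ from past observations. Suppose that under $\theta^*$ it keeps $\|z_t\|\le b_z$ for every sequence in $\mathcal N_J(w)$. Let

$$0<\delta<\frac{\min\{\rho_w(J),r_w\}}{8b_z}.$$

Then, for every set estimator, there are a parameter $\theta$ with $\|\theta-\theta^*\|_F\le2\delta$ and a deterministic $w'\in\mathcal N_J(w)$ with the following property. Under $(\theta,w')$, with probability at least $2\varepsilon$, the estimated set misses $\theta$ or has diameter greater than $\delta$.

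The proof is in Appendix D.

**On optimality.** Every $w'\in\mathcal N_J(w)$ satisfies $I_{w'}\ge(I_w-J)/16$, and therefore $\rho_{w'}(N)\le\rho_w(16N+J)$. Suppose Assumptions 2 and 4 hold with common constants near $\theta^*$. Let $\varepsilon\le1/T$ and $\tau=T^{-a}$. Once $\rho_w(J)$ is small, Theorems 2 and 3 place the best diameter achievable over this neighborhood between

$$c\,\rho_w(J)\qquad\text{and}\qquad C\,\rho_w(CJ),$$

where $c$ and $C$ do not depend on $T$, $\varepsilon$ or $w$.

For the ramp and the wave of Section III, the inequality $\sum_{j\ge1}\min\{1,x^2/j^2\}\le2x$ gives $I_w(v)\le1+2T|v|$ and $I_w(v)\le1+2T\sqrt{|v|}$, respectively. At $\varepsilon=1/T$, the rates $\log T/T$ and $(\log T/T)^2$ are therefore optimal, including the logarithms.

## VI. Conclusions and Future Directions

Fast convergence of uncertainty sets does not require random disturbances. After the membership set is pruned using the input perturbations, its diameter is controlled by the resolution of the realized sequence, and the same function limits every estimator. Three questions remain open: 1) whether the $\log T$ in $N_1$ and $N_0$ is needed at constant confidence; 2) the optimal dependence on the dimensions; and 3) whether an efficient algorithm can attain the constants of Theorem 1.

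## Appendix

**List of contents.**

- Appendix A gives two martingale inequalities.
- Appendices B, C and D prove Theorems 1, 2 and 3.
- Appendix E proves Lemma 1 and Corollary 1.

In Appendices A–C, sums over $t$ range over $k\le t<T$, and $\mathbb E_t$ denotes $\mathbb E[\,\cdot\mid\mathcal F_{t-k}]$.

### A. Martingale Inequalities

Both inequalities are standard. The second follows the approach of [20].

**Lemma 2.** Let $L,\lambda>0$.

1. If $Y_t\ge0$ is $\mathcal F_{t+1}$-measurable and $\mathbb E_tY_t\le1$, then
$$\mathbb P\Big(\sum\log Y_t>(k+1)L\Big)\le(k+1)e^{-L}.$$
2. Let $X_t$ be $\mathcal F_{t+1}$-measurable vectors in a Euclidean space. Suppose $\mathbb E_tX_t=0$ and $\|X_t\|^2\le c_t$, where $c_t$ is bounded and $\mathcal F_{t-k}$-measurable. Then
$$\mathbb P\Big(\Big\|\sum X_t\Big\|>\frac\lambda2\sum c_t+\frac{(k+1)L}\lambda\Big)\le2(k+1)e^{-L}.$$

*Proof.* Split the times into residue classes modulo $k+1$. Within each class, the partial products of $Y_t$ form a supermartingale. Markov's inequality and a union bound give part 1.

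For part 2, the function $u\mapsto\cosh(\lambda\sqrt u)$ is increasing and convex on $[0,\infty)$. For an $\mathcal F_{t-k}$-measurable $y$,

$$\|y+X_t\|^2\le\|y\|^2+c_t+2\langle y,X_t\rangle.$$

The right side lies between the two values $(\|y\|\pm\sqrt{c_t})^2$, and its conditional mean is their midpoint. Hence

$$\mathbb E_t\cosh(\lambda\|y+X_t\|)\le\cosh(\lambda\|y\|)\cosh(\lambda\sqrt{c_t})\le\cosh(\lambda\|y\|)e^{\lambda^2c_t/2}.$$

So within each class, $\cosh(\lambda\|\sum X_t\|)\exp(-\lambda^2\sum c_t/2)$ has mean at most $1$. Apply Markov's inequality with $\cosh x\ge e^x/2$, and add the bounds over the classes. ∎

### B. Proof of Theorem 1

**Step 1: Properties of $f$.** We first show that, for all $y$ and $v$,

$$f(y-v,v)+f(y+v,-v)\le2.\tag{4}$$

This is clear if $v=0$. If one of $y\pm v$ is not interior to $\mathbb W_\tau$, one term vanishes and the other is at most $\frac32$. Otherwise, $\{\ell:y+\ell v\in\mathbb W_\tau\}=[-\ell_-,\ell_+]$ with $\ell_\pm>1$. Then $a(y-v,v)=1/(\ell_++1)$ and $a(y-v,-v)=1/(\ell_--1)$, so

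$$f(y-v,v)=\Big(1+\frac1{4\ell_+}\Big)\Big(1-\frac1{4\ell_-}\Big).$$

The other term has $\ell_+$ and $\ell_-$ exchanged. The sum is $2-1/(8\ell_+\ell_-)$, which proves (4).

Next, for interior $y$, put $j=\min\{1,|v|_y^2\}$. We claim that

$$\log f(y,v)+\log f(y,-v)\ge j/9,\qquad|\log f(y,v)|\le\sqrt j.\tag{5}$$

Note that $|v|_y=\max\{a(y,v),a(y,-v)\}$. The product $f(y,v)f(y,-v)$ equals $\psi(a(y,v))\,\psi(a(y,-v))$, where

$$\psi(a)=\Big(1+\frac{\bar a}{4(1-\bar a)}\Big)\Big(1-\frac a{4(1+a)}\Big),\qquad\bar a=\min\{a,\tfrac23\}.$$

For $a\le\frac23$, we have $\psi(a)=1+\frac7{16}\frac{a^2}{1-a^2}$. For $a>\frac23$, we have $\psi(a)\ge\frac98$. Since $\log(1+x/8)\ge x/9$ on $[0,1]$, the first claim follows.

For the second claim, the logarithms of the two factors of $f$ lie in $[0,\frac34\min\{1,a\}]$ and $[-\frac13\min\{1,b\},0]$, respectively.

**Step 2: The true parameter is retained.** A volume comparison gives $|\mathcal G|\le(3D/\iota)^{n_xn_z}$, so $(k+1)|\mathcal G|e^{-L_1}\le\varepsilon/2$.

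Fix $\theta\in\mathcal G$ and write $v_t=v_t(\theta^*,\theta)$. By (1), $\hat w_t(\theta)=y_t-v_t$, where $y_t=w_t-(\theta-\theta^*)\bar z_t$ is $\mathcal F_{t-k}$-measurable. Given $\mathcal F_{t-k}$, the vector $v_t$ is symmetric, so (4) gives $\mathbb E_tf(\hat w_t(\theta),v_t)\le1$. By Lemma 2(1) and a union bound over $\mathcal G$, we have $\theta^*\in\hat\Theta_T$ with probability at least $1-\varepsilon/2$.

**Step 3: Evidence against candidates in the net.** Fix $\theta''\in\mathcal G$, and define

$$\Gamma=(\theta^*-\theta'')M(\theta''),\qquad\ell_t=\log f(w_t,\Gamma\bar\eta_t),\qquad j_t=\mathbb E_t\min\{1,|\Gamma\bar\eta_t|_{w_t}^2\}.$$

By (5) and symmetry, $\mathbb E_t\ell_t\ge j_t/18$, $\mathbb E_t\ell_t^2\le j_t$ and $|\ell_t|\le1$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain

$$\mathbb E_te^{-\ell_t/36}\le1-j_t/1296.$$

Apply Lemma 2(1) to $Y_t=\exp(j_t/1296-\ell_t/36)$. With probability at least $1-\varepsilon/2$, every $\theta''\in\mathcal G$ satisfies

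$$\sum j_t\le36Z(\theta'',\theta^*)+1296(k+1)L_1.\tag{6}$$

From now on, assume the events of Steps 2 and 3.

**Step 4: Discretization.** Let $\theta'\in\mathcal P$ pass all the tests. Choose $\theta'',\theta^\circ\in\mathcal G$ within $\iota$ of $\theta'$ and $\theta^*$, respectively. Recall that $D\ge k+1\ge2$.

On $\mathcal P$ we have $\|M_i\|\le D^3$. Telescoping the matrix powers gives $\|M_i(\theta')-M_i(\theta'')\|\le kD^5\iota$. Consequently $\|v_t\|\le D^7$ on $\mathcal P\times\mathcal P$, and

$$\|v_t(\theta',\theta^\circ)-v_t(\theta'',\theta^*)\|\le D^{10}\iota,\qquad\|\hat w_t(\theta^\circ)-w_t\|\le D\iota.$$

All slacks at $w_t$ are at least $\tau r_w\ge\tau/D$, so those at $\hat w_t(\theta^\circ)$ are at least $\tau/D^2$. Between the two pairs, each of $a(y,\pm v)$ therefore changes by at most

$$D^{12}\iota/\tau+D^{12}\iota/\tau^2\le D^{13}\iota/\tau^2.$$

The function $\log f$ has Lipschitz constants $\frac94$ and $\frac13$ in these two quantities. By the choice of $\iota$,

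$$Z(\theta'',\theta^*)\le Z(\theta',\theta^\circ)+1\le(k+1)L_1+1.$$

Let $\bar\eta$ be an independent copy of $\bar\eta_t$. Substituting into (6) and adding the first $k$ times gives

$$\mathbb E_{\bar\eta}\,I_w(\Gamma\bar\eta)\le1369(k+1)L_1<N_1/8.\tag{7}$$

**Step 5: The diameter.** For any vector $g$, independence and symmetry give $\mathbb E(g^\top\bar\eta)^4\le4\sigma^4\|g\|^4$. By Minkowski's inequality, $\mathbb E\|\Gamma\bar\eta\|^4\le4\sigma^4\|\Gamma\|_F^4$. The Paley–Zygmund inequality then yields

$$\mathbb P\big(\|\Gamma\bar\eta\|\ge\sigma\|\Gamma\|_F/2\big)\ge9/64>1/8.$$

If $\sigma\|\Gamma\|_F/2>\rho_w(N_1)$, this contradicts (7). Hence $\|\Gamma\|_F\le2\rho_w(N_1)/\sigma$.

It remains to remove the factor $M(\theta'')$. Let $\Delta_i=M_i(\theta'')-M_i(\theta^*)$, and let $\Gamma_i$ be the $i$th block of $\Gamma$. Since $M_{i+1}(\theta)=E\theta M_i(\theta)$, we have $\Delta_0=0$ and $\Delta_{i+1}=E\theta^*\Delta_i-E\Gamma_i$. Thus

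$$\Delta_i=-\sum_{j<i}E(A^*+B^*K)^{i-1-j}\Gamma_j.$$

By the proviso of the theorem,

$$\|M(\theta'')-M(\theta^*)\|_F\le kD^2\|\Gamma\|_F\le c_K/2.$$

The smallest singular value of $M(\theta'')$ is therefore at least $c_K/2$, which gives

$$\|\theta'-\theta^*\|_F\le\iota+\frac{4\rho_w(N_1)}{\sigma c_K}.$$

Taking the convex hull preserves this bound and, since $\Theta_T$ is convex, the inclusion in $\Theta_T$. As $2\iota\le\tau/T$, (2) follows. ∎

### C. Proof of Theorem 2

**Step 1: The smoothed barrier.**

**Claim 1.** Fix $S$, and write $g=g_S$, $P=P_S$ and $\mathcal K=S\mathbb W_\tau$.

1. The Jacobian of $g$ is $P$. For all $y,y'$, we have $0\prec P(y)\preceq I$ and $P(y')\preceq e^{\|y'-y\|}P(y)$.
2. If $y\in\mathcal K$, then $\|g(y)\|^2\le2\nu\operatorname{tr}P(y)$.
3. If $y\in\mathcal K$ is at distance $d>0$ from $\partial\mathcal K$, then $\min\{1,d^{-2}\}\le5\nu\operatorname{tr}P(y)$.
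4. If $y\pm u\in\mathcal K$, then $u^\top P(y)u\le36\nu^2$.

*Proof.* Let $\phi=\Phi\circ S^{-1}$. The optimality condition for $y^+$ is $g(y)=\nabla\phi(y^+)$. By the implicit function theorem, $y\mapsto y^+$ has Jacobian $(I+H)^{-1}$. So $g$ has Jacobian $P=(I+H^{-1})^{-1}$.

When $y$ moves with velocity $u$, the velocity of $y^+$ has squared $H$-norm $u^\top H(I+H)^{-2}u\le\|u\|^2/4$. By (B1), $-\|u\|H\preceq\dot H\preceq\|u\|H$. Integrating along the segment from $y$ to $y'$ gives $H'\preceq e^{\|y'-y\|}H$, where $H'$ corresponds to $y'$. Hence $I+H'^{-1}\succeq e^{-\|y'-y\|}(I+H^{-1})$, which proves part 1.

For $y\in\mathcal K$, (B3) gives $\|g\|^2=\nabla\phi(y^+)^\top(y-y^+)\le\nu$. With (B1),

$$g^\top P^{-1}g=\|g\|^2+g^\top H^{-1}g\le2\nu,$$

which implies part 2.

Since $\|y-y^+\|\le\sqrt\nu$, the point $y^+$ is within $d+\sqrt\nu$ of $\partial\mathcal K$. By (B2), $\|H\|\ge(d+\sqrt\nu)^{-2}$. Part 3 follows from

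$$\|P\|\ge\frac1{1+(d+\sqrt\nu)^2}\ge\frac{\min\{1,d^{-2}\}}{5\nu}.$$

For part 4, choose the sign of $u$ so that $g^\top u\ge0$. The second statement of (B3), applied at $y^+$, then holds for both $y$ and $y+u$. Thus $\|u\|_H\le6\nu$, and $P\preceq H$ completes the proof. ∎

**Step 2: The good event.** The rounding in Algorithm 1 gives $\|e-e_\circ\|\le1/(8\sqrt n)$ and leaves at most $(17n)^n$ possible vectors $e$. So $S$ always belongs to a deterministic family of at most $2(17n)^{n\bar m}$ matrices. For each member of this family, define

$$g_t^*=g_S(Sw_t),\qquad P_t^*=P_S(Sw_t),\qquad V^*=\sum\operatorname{tr}P_t^*,$$

$$\mathcal A^*(G)=\sum P_t^*G\tilde z_t\zeta_t^\top,\qquad\bar{\mathcal A}(G)=\sum P_t^*G\,\mathbb E_t[\tilde z_t\zeta_t^\top].$$

Here $g_t^*$ and $P_t^*$ are $\mathcal F_{t-k}$-measurable, $\mathbb E_t\zeta_t=0$, and $\|\tilde z_t\|,\|\zeta_t\|\le1$.

Apply Lemma 2(2) with $L=L_2$ twice. For $g_t^*\zeta_t^\top$, take $c_t=2\nu\operatorname{tr}P_t^*$ and $\lambda=\alpha^2/(2\nu)$. For the summands of $\mathcal A^*-\bar{\mathcal A}$, use the Hilbert–Schmidt norm and take $c_t=4\operatorname{tr}P_t^*\ge4\|P_t^*\|_F^2$ and $\lambda=\alpha/4$. With probability at least $1-\varepsilon$, the whole family satisfies

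$$\Big\|\sum g_t^*\zeta_t^\top\Big\|_F\le\alpha^2\Big(\frac{V^*}2+N_0\Big),\qquad\|\mathcal A^*-\bar{\mathcal A}\|\le\alpha\Big(\frac{V^*}2+N_0\Big).\tag{8}$$

The rest of the proof is deterministic on this event.

**Step 3: The true parameter is retained.** Put $G^*=b_zS(\theta^*-\theta)$. We prove by induction that $\|G^*\|_F\le\alpha$. This holds initially by the choice of $S_0$.

Assume it at the start of a round. Then $S\hat w_t(\theta)=Sw_t+G^*\tilde z_t$, with $\|G^*\tilde z_t\|\le\alpha$. Claim 1(1), together with $e^x-1\le2x$ on $[0,\frac12]$, gives

$$\tfrac12P_t\preceq P_t^*\preceq2P_t,\qquad\|P_t-P_t^*\|\le2\alpha\operatorname{tr}P_t.\tag{9}$$

Integrating the Jacobian along the same segment gives

$$\|g_t-P_tG^*\tilde z_t-g_t^*\|\le\alpha^2\operatorname{tr}P_t.$$

If the round performs an update, then $V\ge N_0$, and $V^*\le2V$ by (9). So (8) implies

$$\|F-\mathcal A(G^*)\|_F\le\frac{2\alpha^2V+\alpha^2V}{3\alpha V}=\alpha.$$

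The least-squares objective is thus at most $2\alpha^2$ at $G^*$. That objective equals its nonnegative minimum plus $Q(G-\hat G)$, so $Q(G^*-\hat G)\le2\alpha^2$. The test in line 2 now gives $\|e^\top(G^*-\hat G)\|^2\le\alpha^2/(8n)$. After the update, the squared norm of the new $G^*$ is

$$\frac{\|(I-ee^\top)G^*\|_F^2+4\|e^\top(G^*-\hat G)\|^2}{1+1/(2n)}\le\alpha^2.$$

This completes the induction and proves $\theta^*\in\tilde\Theta_T$.

**Step 4: Excitation under an arbitrary policy.**

**Claim 2.** For all $G$, $\ \mu\sum\|(P_t^*)^{1/2}G\|_F^2\le\|\bar{\mathcal A}(G)\|_F\|G\|_F$.

*Proof.* Abbreviate $M=M(\theta^*)$, and let $U_{t,i,j}=\mathbb E_t[u_{t-i}\eta_{t-j}^\top]$ for $0\le i,j\le k$. Conditioning on $\mathcal F_{t-j}$ shows that $U_{t,i,j}=0$ for $i>j$ and $U_{t,j,j}\succeq\sigma^2I$. For $i<j$, we have $\|U_{t,i,j}\|\le b_zb_\eta$. By (1) with $K=0$, the $j$th block of $\bar{\mathcal A}(G)$ is

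$$\frac1{b_zb_\eta\sqrt{k+1}}\sum_t\sum_{i\le j}P_t^*GM_iU_{t,i,j}.$$

Define nonnegative $a_j$ and $Y$ by

$$a_j^2=\sum_t\|(P_t^*)^{1/2}GM_j\|_F^2,\qquad Y^2=\beta\sqrt{k+1}\,\|M\|\,\|\bar{\mathcal A}(G)\|_F\|G\|_F.$$

Take the inner product of the $j$th block with $GM_j$ and apply the Cauchy–Schwarz inequality. This gives

$$a_j^2\le Y^2+\beta a_j\sum_{i<j}a_i.$$

Hence $a_j\le Y+\beta\sum_{i<j}a_i$, and by induction $a_j\le(1+\beta)^jY$. Finally,

$$c_0^2\sum_t\|(P_t^*)^{1/2}G\|_F^2\le\sum_{j=0}^ka_j^2\le(k+1)(1+\beta)^{2k}Y^2,$$

which implies the claim. ∎

Now assume $\alpha\le\mu/(640n^2)$, and consider a round with $V\ge N_0$. By (8) and (9), $\|3\alpha V\mathcal A-\bar{\mathcal A}\|\le4\alpha V$. Therefore

$$\|\bar{\mathcal A}(G)\|_F\le\alpha V\big(3\|\mathcal A(G)\|_F+4\|G\|_F\big)\le5\alpha V\sqrt{Q(G)}.$$

We also have

$$\frac Vne_\circ e_\circ^\top\preceq\sum P_t\preceq2\sum P_t^*.\tag{10}$$

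Claim 2 then gives

$$\|e_\circ^\top G\|^2\le\frac{10n\alpha}\mu Q(G)\le\frac{Q(G)}{64n}.$$

Adding the rounding error yields $\|e^\top G\|^2\le Q(G)/(16n)$. So the algorithm never stops in line 2.

**Step 5: Termination.** Since $w_t+\tau r_w\mathbb B\subseteq\mathbb W_\tau$, Claim 1(4) gives $\|S^\top P_t^*S\|\le36\nu^2/(\tau r_w)^2$. In a round with an update, (10) and $V\ge1$ imply

$$\|S^\top e_\circ\|^2\le\Lambda:=\frac{72nT\nu^2}{(\tau r_w)^2},\qquad\|S^\top e\|^2\le2\Lambda+\frac{\|S\|^2}{32n}.$$

The updated matrix thus has squared norm at most

$$\frac{(1+\frac3{32n})\|S\|^2+6\Lambda}{1+\frac1{2n}}.$$

By induction, $\|S\|^2\le\max\{\|S_0\|^2,15n\Lambda\}$ throughout. Equivalently, up to rounding the constant,

$$\frac{\|S\|}{\|S_0\|}\le\max\Big\{1,\frac{33n\nu\sqrt T\,b_zR}{\alpha\tau r_w}\Big\}.$$

Each update multiplies $\det S$ by $2(1+\frac1{2n})^{-n/2}\ge\frac32$. After $m$ updates we therefore have $(3/2)^m\le(\|S\|/\|S_0\|)^n$, which forces $m<\bar m$. So the algorithm stops in line 1.

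**Step 6: The diameter.** At termination, $V^*\le2V<2N_0$. Suppose $\|Sv\|\le1$, and let $d_t$ be the distance from $Sw_t$ to $\partial(S\mathbb W_\tau)$. Then $w_t\pm d_tv\in\mathbb W_\tau$, so $|v|_{w_t}\le1/d_t$. By Claim 1(3),

$$I_w(v)\le k+5\nu V^*\le11\nu N_0.$$

Hence $\|S^{-1}\|\le\rho_w(11\nu N_0)$. The returned ellipsoid has diameter $2\alpha\|S^{-1}\|/b_z$, which proves (3). ∎

### D. Proof of Theorem 3

We use Le Cam's two-point method with a random disturbance sequence.

**Step 1: Two parameters.** The function $I_w$ is nondecreasing along rays. So there is a vector $v$ with

$$I_w(v)\le J,\qquad8b_z\delta<\|v\|\le\min\{r_w,16b_z\delta\}.$$

Fix a unit vector $\lambda\in\mathbb R^{n_z}$ and let $\theta'=\theta^*+v\lambda^\top/(8b_z)$. Then $\delta<\|\theta'-\theta^*\|_F\le2\delta$.

**Step 2: A prior on the neighborhood.** Let the $\omega_t$ be i.i.d. with density $\cos^2(\pi\omega/2)$ on $[-1,1]$. Define

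$$w_t'=\begin{cases}\dfrac1{1+\tau}\Big(w_t+\dfrac{\omega_tv}{2|v|_{w_t}}\Big),&|v|_{w_t}<1,\\[2mm]\omega_tv,&|v|_{w_t}\ge1.\end{cases}$$

The second case occurs at most $J$ times, and there $w_t'\in r_w\mathbb B\subseteq\mathbb W$.

In the first case, write $w_t'=(w_t+d)/(1+\tau)$ with $|d|_{w_t}\le\frac12$. Then $w_t+d\in\mathbb W_\tau$, so $w_t'\in\mathbb W$. With $b_h=-\min_{y\in\mathbb W}h^\top y$,

$$s_h(w_t')=\frac{s_h(w_t+d)}{1+\tau}+\tau b_h.$$

Here $s_h(w_t+d)/s_h(w_t)\in[\frac12,\frac32]$ and $0\le\tau b_h\le s_h(w_t)$. Thus $s_h(w_t')/s_h(w_t)\in[\frac14,\frac52]$, and $w'\in\mathcal N_J(w)$.

**Step 3: The two laws are close.** Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of the data under $\theta^*$ and $\theta'$ with this prior. The input rule is the same under both.

Given a history with $\|z_t\|\le b_z$, the two laws of $x_{t+1}$ lie on a common line parallel to $v$. They differ by a shift of $\omega_t$ of size $\Delta_t$, where

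$$\Delta_t^2\le j_t/4,\qquad j_t=\min\{1,|v|_{w_t}^2\}.$$

Let $\varphi(\omega)=\cos(\pi\omega/2)\mathbf 1_{\{|\omega|\le1\}}$. The one-step Hellinger affinity is

$$1-\tfrac12\|\varphi-\varphi(\cdot-\Delta_t)\|_{L^2}^2\ge1-\tfrac12\Delta_t^2\|\varphi'\|_{L^2}^2\ge1-\frac{\pi^2j_t}{32}\ge e^{-j_t/2}.$$

The bound on $z_t$ holds $\mathbb P_0$-almost surely. Conditioning successively under $\mathbb P_0$ therefore gives $\int\sqrt{d\mathbb P_0\,d\mathbb P_1}\ge e^{-J/2}$. By the Cauchy–Schwarz inequality,

$$\int\min\{d\mathbb P_0,d\mathbb P_1\}\ge\tfrac12e^{-J}=4\varepsilon.$$

A set of diameter at most $\delta$ cannot contain both parameters. So the two failure probabilities sum to at least $4\varepsilon$, and one of them is at least $2\varepsilon$. That probability is an average over the prior, so it is at least $2\varepsilon$ for some deterministic $w'$. ∎

### E. Proofs of Lemma 1 and Corollary 1

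*Proof of Lemma 1.* Suppose that, for each $v\ne0$, at least $J$ times $t$ satisfy $|v|_{w_t}\ge\|v\|/\ell$. Then $I_w(v)\ge J\min\{1,\|v\|^2/\ell^2\}$. Since $N<J$, this gives $\rho_w(N)\le\ell\sqrt{N/J}$. It remains to find $\ell$ in each case.

1. One of the two slacks in the directions $\pm v/\|v\|$ is at most $2R_w$. So $\ell=2R_w$ works at all $T$ times.
2. Choose $i$ with $|h_i^\top v|\ge\xi\|v\|$. On the corresponding slice, $s_{h_i}\le s+\tau R_w$.
3. Let $c$ be the point where the ray through $v$ meets $\partial\mathbb W$. Some patch lies entirely within $r_w/2$ of $c$. Suppose $w_t$ is within $s$ of a point $c'$ of this patch, and let $h$ be an inward unit normal at $c'$. Then $h^\top c'\le-r_w$, so $h^\top c\le-r_w/2$. Hence $|h^\top v|\ge\|v\|r_w/(2R_w)$, while $s_h(w_t)\le s+\tau R_w$. ∎

*Proof of Corollary 1.* Here $N_1=\Theta(\log T)$. If $\kappa=2$, the result follows from Lemma 1(1) and Theorem 1. Assume $\kappa<2$.

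In case 2, each patch contains the graph of a continuous function over an $(n_x-1)$-dimensional ball. For small $s$, it therefore contains at least a constant times $s^{1-n_x}$ points at mutual distance at least $2s$. The open $s$-balls around these points are disjoint. So the $s$-neighborhood of the patch has probability at least $c's^\kappa$ for some $c'>0$. In case 1, the same lower bound holds for the slices by assumption.

Choose $s=(4N_1/(c'T))^{1/\kappa}$. By a Chernoff bound, each of these finitely many regions receives at least $2N_1$ visits, except with probability $e^{-N_1/2}\le1/T$. Lemma 1 then gives $\rho_w(N_1)=O(s+\tau)=O(s)$, and Theorem 1 completes the proof. ∎
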